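# Time-Sharing a Frozen Sum-Rate Policy: Stability on Exchangeable Channels and Arbitrary Dynamics under Unequal Path Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—The resource allocator ALCOR serves rate demands by switching users on and off at random in front of a frozen sum-rate policy. Its analysis assumes a weak Minty inequality, whereas its experiments suggest that feasibility of the demands is enough. We ask what follows from sum-rate optimality of the policy alone. On exchangeable channels, the mean rates are signal-to-interference ratios in the variables of the algorithm. As a result, the demands are met almost surely if and only if they are feasible, for all constant stepsizes and batch sizes. Under strict feasibility, the shortfall after $K$ iterations is $O(\log K/K)$. This covers cases in which every weak Minty inequality fails. With unequal path losses and Rayleigh fading, the guarantee survives for two users, but ALCOR diverges almost surely on a strictly feasible three-user network. With enough users, path losses alone make the mean dynamics approximate any prescribed vector field.

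**Index Terms**—Resource allocation, time-sharing, power control, interference functions, gross substitutes

## I. Introduction

A learned resource allocation (RA) policy is usually tied to the constraints used in its training. Behmandpoor, Eisen, Patrinos, and Moonen [1] avoid retraining by separating two tasks. A frozen policy performs unconstrained RA (URA), maximizing the sum rate of whichever users are active. An outer loop, ALCOR, raises the activation probability of each user that falls behind its demand.

The convergence theorem of [1] builds on [2] and assumes a weak Minty variational inequality (WMVI), which is not derived from the channel model. The authors report no divergence on feasible instances. They also describe a simpler update for which they have no guarantee. Later work, such as [3], widens the admissible range of the WMVI parameter. No such extension explains these observations, because the WMVI can fail for every parameter value on the first channel model of [1] (Section IV-A).

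Updates driven by backlogs are well studied elsewhere. MaxWeight scheduling [4] and adaptive carrier sensing [5] support all strictly feasible demands because they optimize, exactly or approximately, a sum weighted by the backlogs. A frozen policy never sees these weights. Stability and instability results for random access [6]–[8] concern explicit collision models. Here, the rate of a user is determined by the solution of a nonconvex power control problem.

The closest ideas come from economics. ALCOR's drift is homogeneous of degree zero, like an excess demand function. Price adjustment is stable when goods are gross substitutes [9] and can be unstable with three goods [10]. By the Sonnenschein–Mantel–Debreu theorem, individual optimization leaves excess demand essentially unrestricted [11]. We borrow this sequence of questions, and the Lyapunov function $\max_i w_i/q_i$, from that literature. We also use the high signal-to-noise ratio (SNR) exponent calculus of [12].

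*Objective:* We determine what sum-rate optimality of the inner policy implies for the outer loop, and in particular whether it makes feasibility sufficient.

*Contributions:*

1. On exchangeable channels, we find the exact set of demands met by ALCOR and by the simpler update. We also prove convergence of the simpler update with diminishing stepsizes (Theorem 1).
2. The same results hold for two Rayleigh users with arbitrary path losses. They fail for three users, even with an exactly optimal policy (Theorem 2).
3. With additional users, every positive table of rates is approximately realized, up to scale, by sum-rate optimal power control under Rayleigh fading. Consequently, the mean dynamics can approximate any vector field (Theorem 3).

## II. System Model

There are $N\ge2$ links with channel matrix $H=(h_{ij})$, unit noise, and powers $p\in[0,1]^N$. Logarithms are to base two. User $i$ has rate
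$$R_i=\log\Big(1+\frac{|h_{ii}|^2p_i}{1+\sum_{j\ne i}|h_{ij}|^2p_j}\Big).$$
Given $H$ and an active set $S$, the policy maximizes $\sum_iR_i$ over powers supported on $S$. This is the ideal solution of the training problem in [1]. Ties are resolved by a fixed measurable rule, applied after a uniformly random relabeling of the users. We write $U_i(S)$ for the resulting mean rate.

**Assumption 1** (basic assumptions). The channel is independent and identically distributed (IID) over time. Each $|h_{ii}|^2$ is almost surely positive and has a finite exponential moment. Moreover, $\Pr(\max_i|h_{ii}|<\epsilon)>0$ for every $\epsilon>0$.

A network is *exchangeable* if all $h_{ij}$ are almost surely nonzero and relabeling the users preserves the law of $H$. It is a *Rayleigh network* if the $h_{ij}\sim\mathcal{CN}(0,\sigma_{ij})$ are independent, with $\sigma_{ii}>0$ and $\sigma_{ij}\ge0$.

Rayleigh networks satisfy Assumption 1. They also have $U_i(S)>0$ for $i\in S$, since with positive probability the interference-free rate of $i$ exceeds the sum of all the others.

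## III. Main Results

### A. Problem statement

For multipliers $\lambda\ge0$, put $w=\mathbf 1+\lambda$. As in [1], users are activated independently of each other and of the channel, with probabilities
$$\kappa_i(w)=w_i/\max_jw_j .$$
For demands $u\in\mathbb R^N_+$, define
$$\bar U(w)=\mathbb E_{S\sim\kappa(w)}\,U(S),\qquad F(w)=u-\bar U(w).$$
These definitions extend to all nonzero $w\ge0$. Both maps are polynomial in $\kappa$ and invariant under scaling of $w$.

**Definition 1** (feasibility). The demands are *feasible* if $F(w)\le0$ for some nonzero $w\ge0$. They are *strictly feasible* if $F(w)<0$ in every coordinate for some $w>0$.

The feasible demands form the closure of those for which the time-sharing problem of [1] has a solution.

### B. Unconstrained resource allocation

Symmetry imposes two restrictions on the policy. Proofs not given in the main text appear in Appendix B.

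**Proposition 1** (exchangeable rate tables). In an exchangeable network, $U_i(S)=g(|S|)$ for $i\in S$, where $g$ is positive and strictly decreasing, and $v(k)=kg(k)$ is nondecreasing.

Without symmetry, optimality imposes no restriction on a subset of the users. Call $t$ a *positive table* on $[n]$ if $t_i(T)>0$ for $i\in T\subseteq[n]$ and $t_i(T)=0$ for $i\notin T$.

**Proposition 2** (every table occurs). Let $t$ be a positive table, $A>\max t$, $J=2n2^n$, and $m\ge1$. Add $J$ classes of $m$ auxiliary users to the users $[n]$. There are exponents $a_{ij}\ge0$ such that the Rayleigh networks $\sigma_{ij}=P^{a_{ij}}$ satisfy
$$\lim_{P\to\infty}\frac{U_i(S)}{\log P}=t_i(S\cap[n]),\qquad i\in[n],$$
whenever $S$ meets every auxiliary class. For every $S$, the corresponding limit superior is at most $A$. Every permutation symmetry of $t$ extends to the network.

### C. Time-sharing

We say that $\bar U$ has the *substitution property* if $\bar U_i(w)$ is strictly decreasing in $w_j$ for all $j\ne i$ and $w>0$. By scale invariance, this gives the following comparison for $w,q>0$:
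$$i\in\arg\max_j w_j/q_j\quad\Longrightarrow\quad F_i(w)\le F_i(q).\tag{1}$$
The inequality is strict unless $w$ and $q$ are proportional.

**Proposition 3** (substitution). The substitution property holds in exchangeable networks and in two-user Rayleigh networks with all $\sigma_{ij}>0$. In the exchangeable case,
$$\bar U_i(w)=w_i/\mathcal I_i(w),$$
where $\mathcal I_i$ is positive, nondecreasing, and homogeneous of degree one.

Thus $\mathcal I_i$ is an interference function of the homogeneous type used in power control [13], [14], with $w$ in the role of transmit power. Both parts of Proposition 1 are used. Raising a nonmaximal weight adds competition, which hurts the other users because $g$ decreases. Raising the maximal weight thins out all the other users, which hurts them because $v$ does not decrease.

### D. Algorithm

Let $R^k$ be the average rate vector in a batch of slots with activation probabilities $\kappa(\mathbf 1+\lambda^k)$. The *simple rule* of [1] is
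$$\lambda^{k+1}=[\lambda^k+\eta(u-R^k)]^+.\tag{2}$$
ALCOR [1, Algorithm 1] has stepsizes $\alpha\in(0,1)$ and $\gamma>0$. Substituting $\eta=\alpha\gamma$, $x=\bar\lambda$, and $\zeta=h-\bar\lambda$ in that algorithm gives
$$\begin{aligned}
\zeta^k&=(1-\alpha)\zeta^{k-1}+\eta(u-\tilde R^k),\\
\lambda^k&=[x^k+\zeta^k]^+,\\
x^{k+1}&=x^k+\alpha[-x^k-\zeta^k]^++\eta(u-R^k).
\end{aligned}\tag{3}$$
Here $\tilde R^k$ comes from a probing batch with probabilities $\kappa([\mathbf 1+x^k]^+)$. Any convention may be used when this argument is zero.

For either algorithm, define the *shortfall*
$$\Delta_i(K)=u_i-\frac1K\sum_{k<K}R_i^k .$$
The demands are *met* if $\limsup_K\Delta_i(K)\le0$ for all $i$. For (2), this average includes every slot. For (3), it excludes the probing batches.

### E. Convergence study

Unless stated otherwise, the stepsizes, batch size, and initialization are arbitrary and fixed.

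**Theorem 1** (feasibility is sufficient and necessary). Consider either class of networks in Proposition 3. The following statements hold almost surely.

(a) If $u$ is feasible, both algorithms meet the demands. If $u$ is strictly feasible, then
$$\|\lambda^K\|=O(\log K),\qquad \max_i[\Delta_i(K)]^+=O(\log K/K).$$

(b) If $u$ is infeasible, both algorithms have $\liminf_K\Delta_i(K)>0$ for every $i$ with $u_i>0$.

(c) Suppose that $u$ is strictly feasible and that (2) uses positive stepsizes with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. Then $\lambda^k$ converges to the coordinatewise least $\lambda\ge0$ with $F(\mathbf 1+\lambda)\le0$.

The constants in (a) may depend on the instance and on the sample path.

**Remark 1** (trained policies). In the exchangeable case, optimality is used only through Proposition 1. Any policy preceded by a random relabeling has a table of the form $g(|S|)$. Theorem 1 therefore applies to a trained policy whenever its mean sum rate $v(k)$ is positive and nondecreasing and $v(k)/k$ is strictly decreasing. This is a condition on $N$ measurable numbers.

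**Theorem 2** (three users). There is a three-user Rayleigh network with strictly feasible demands such that:

(a) no $\lambda\ge0$ is an equilibrium, that is, satisfies $F(\mathbf 1+\lambda)\le0$ and $\lambda_iF_i(\mathbf 1+\lambda)=0$ for all $i$;

(b) under either algorithm, almost surely,
$$\liminf_K\lambda_i^K/K>0\quad\text{and}\quad\liminf_K\Delta_i(K)>0,\qquad i=1,2.$$
The shortfall persists if the probing batches are counted.

For larger networks, we describe the *mean dynamics* $\dot\lambda=F(\mathbf 1+\lambda)$, projected on $\mathbb R_+^N$.

**Theorem 3** (arbitrary dynamics). Let $f:\mathbb R^M\to\mathbb R^M$ be continuously differentiable and let $\epsilon>0$. There are a Rayleigh network, strictly feasible demands, a constant $c>0$, and disjoint nonempty groups of users $G_1,\dots,G_M$ with the following property.

For $y\in[0,1]^M$, let $\lambda(y)$ equal $y_a$ on $G_a$ and zero elsewhere. Then
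$$F_i(\mathbf 1+\lambda(y))=c\,\tilde f_a(y)\qquad(i\in G_a),$$
and $F_i(\mathbf 1+\lambda(y))<0$ for all other users. Both the supremum norm and the Lipschitz constant of $\tilde f-f$ on $[0,1]^M$ are less than $\epsilon$.

A mean trajectory starting at $\lambda(y)$ therefore follows $\dot y=c\tilde f(y)$ while $y$ remains inside the cube. The field $\tilde f$ is smooth away from the hyperplanes $y_a=y_b$. Hyperbolic limit cycles and horseshoes placed away from these hyperplanes persist under the approximation. Hence both sustained oscillation and chaos occur with an optimal policy and strictly feasible demands.

## IV. Examples

### A. Circularly symmetric channel

The IID model $h_{ij}\sim\mathcal{CN}(0,\sigma)$ of [1] is exchangeable, so Theorem 1 applies at every SNR and for every $N$. We show that a WMVI cannot give this result.

For either choice of sign, a WMVI with parameter $\rho\in\mathbb R$ requires
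$$\langle\pm F(w),w-w^\star\rangle\ge\rho\|F(w)\|_2^2\qquad\text{for all }w>\mathbf 1 .$$
Replacing $w$ by $tw$ and letting $t\to\infty$ gives $\pm\langle F(w),w\rangle\ge0$ for all $w>0$. The plus sign, which is the one printed in [1], is ruled out by any strictly feasible $w$.

For the minus sign, take $u=g(N)\mathbf 1$ and $w=(1,\dots,1,s)$ with $s<1$. Then
$$\langle F(w),w\rangle=(1-s)\big[v(N)-v(N-1)-(1-s)g(N)\big].$$
We have $v(N)>v(N-1)$, because the added user sometimes outperforms all the others together. The expression is therefore positive for $s$ near one. It remains positive for slightly smaller equal demands, which are strictly feasible. For these demands the WMVI fails for both signs and every $\rho$.

### B. Three links with unequal path losses

We now prove Theorem 2. Take $\sigma_{ij}=P^{a_{ij}}$, where rows index receivers, $P^{-\infty}=0$, and
$$(a_{ij})=\begin{pmatrix}2&1&-\infty\\2&20&2\\-\infty&-\infty&3\end{pmatrix},\qquad u=(1.47,\ 8.5,\ 0)\log P .$$
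The policy silences user 1 to protect user 2, unless user 3 already causes the same level of interference. User 3 demands nothing, as do many users in the experiments of [1], so the outer loop stops activating it.

*The rate table.* Fix the normalized fading coefficients and write $\Gamma_{ij}=|h_{ij}|^2$. Up to the factor $1/\ln2$, the derivatives of the sum rate in $p_3$ and $p_2$ are at least
$$\frac{\Gamma_{33}}{1+\Gamma_{33}p_3}-\frac{\Gamma_{23}}{1+\Gamma_{23}p_3}
\quad\text{and}\quad
\frac{\Gamma_{22}}{1+\Gamma_{21}+\Gamma_{23}+\Gamma_{22}p_2}-\frac{\Gamma_{12}}{1+\Gamma_{12}p_2}.$$
Both are positive for large $P$. Hence users 2 and 3 use full power when active. So does user 1 when user 2 is inactive.

Suppose that users 1 and 2 are active. Let $\pi\le0$ be a subsequential limit of $\log p_1/\log P$, and apply (5) in Appendix A.

- Without user 3, the normalized sum rate tends to $[1+\pi]^++20-[2+\pi]^+$. This is maximal only for $\pi\le-2$, which gives users 1 and 2 the rates $0$ and $20$.
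- With user 3, it tends to $[1+\pi]^++21$. This is maximal only for $\pi=0$, which gives them the rates $1$ and $18$.

It follows that, uniformly in $\kappa$,
$$\frac{\bar U}{\log P}\longrightarrow\Big(\kappa_1(2-2\kappa_2+\kappa_2\kappa_3),\ \ \kappa_2(20-2\kappa_3),\ \ 3\kappa_3\Big).$$
Fix $P$ so that the error is below $0.01$. At $w=(2,1,2)$ the limit is $(1.5,9,3)$, so the demands are strictly feasible.

*Divergence.* If $\kappa_2\ge\max\{1/3,\kappa_3\}$, the first coordinate of the limit is at most $1+(1-\kappa_2)^2\le13/9$. If $\kappa_2\le2/5$, the second is at most $8$. Thus
$$\begin{aligned}
\kappa_2\ge\max\{1/3,\kappa_3\}&\ \Longrightarrow\ F_1\ge0.01\log P,\\
\kappa_2\le2/5&\ \Longrightarrow\ F_2\ge0.01\log P.
\end{aligned}\tag{4}$$
Since $F_3<0$, an equilibrium has $\lambda_3=0$ and hence $\kappa_3\le\kappa_2$. One of the cases of (4) then applies, which proves (a).

For (b), apply Lemma 3 of Appendix A with $q=(8,3)$ and $\delta=1/40$. For $i=1$, its conditions give $\kappa_3\le1/40$ and $\kappa_2\ge(3/8)/1.05>1/3$. For $i=2$, they give $\kappa_2\le1.05\cdot3/8<2/5$. In each case (4) supplies the required drift. ∎

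## V. Conclusion and Future Directions

On exchangeable channels, sum-rate optimality turns time-sharing into an interference-function problem, and the simple rule meets every feasible demand with one slot per update. Without symmetry, feasibility is already insufficient for three users, and larger networks have arbitrary mean dynamics.

The negative results use high SNR and path losses that need not come from a planar layout. Theorem 3 also uses many auxiliary users. It remains open how much asymmetry Theorem 1 tolerates and which dynamics occur under geometric path loss.

## Appendix A

### A. Notation

From here on, $\|\cdot\|$ is the maximum norm and $w^k=\mathbf 1+\lambda^k$. For (2), put $x^k=\lambda^k$. The noise $e^k=\bar U(w^k)-R^k$ is a martingale difference sequence.

Let $Y_k$ be the largest value of $\log(1+|h_{ii}|^2)$ over all users and slots of iteration $k$. The $Y_k$ are IID, and Assumption 1 gives $\Pr(Y_k>y)\le C\exp(-c2^y)$. For a sufficiently large constant $C_0$, set
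$$D_k=C_0\big(1+\max_{l\le k}Y_l\big).$$
By the Borel–Cantelli lemma, $D_k=O(\log\log k)$ almost surely.

For high-SNR limits, write $h_{ij}=P^{a_{ij}/2}\tilde h_{ij}$ and fix the nonzero coefficients $\tilde h_{ij}$. Along a subsequence, $\log p_j/\log P\to\pi_j\in[-\infty,0]$ for all $j$. Then
$$\frac{R_j}{\log P}\to d_j=\Big[a_{jj}+\pi_j-\max_{l\ne j}[a_{jl}+\pi_l]^+\Big]^+.\tag{5}$$
For $P\ge2$ we have $R_j/\log P\le a_{jj}+\log(1+|\tilde h_{jj}|^2)$. If all subsequences of maximizers give the same deterministic $d_j$, dominated convergence therefore yields $U_j(S)/\log P\to d_j$.

### B. Preliminary Lemmas

**Lemma 1** (common form of the updates). Both algorithms satisfy
$$x^{k+1}=x^k+\eta\big(F(w^k)+e^k\big)+r^k,\qquad r^k\ge0,\tag{6}$$
where $r_i^k>0$ implies $x_i^{k+1}\le D_k$. The norms $\|x^0\|$, $\|w^k-x^k\|$, and $\|x^{k+1}-x^k\|$ are at most $D_k$.

For every $\theta>0$ there is $c>0$ such that, for every finite stopping time $\tau$ and all $m,t\ge0$,
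$$\Pr\Big(\Big\|\sum_{k=\tau}^{\tau+t-1}e^k\Big\|>\theta(m+t)\Big)\le2N\exp(-c(m+t)).\tag{7}$$

*Proof.* The pathwise claims are immediate for (2). For (3), call a quantity *small* if its modulus is at most a constant times $1+\max_{l\le k}Y_l$. The vector $\zeta^k$ is small, since it is a convex combination of $\zeta^{k-1}$ and $\gamma(u-\tilde R^k)$.

If $r_i^k>0$, then $x_i^k<-\zeta_i^k$ and
$$x_i^{k+1}=(1-\alpha)x_i^k+\alpha\big(\gamma(u_i-R_i^k)-\zeta_i^k\big),$$
so $x_i^{k+1}$ has a small upper bound. If $r_i^k=0$, then $x_i^{k+1}\ge-\zeta_i^k+\eta(u_i-R_i^k)$. Induction using these two formulas shows that the negative part of $x^k$ is small. Hence $r^k$ and $w^k-x^k$ are small.

Finally, $\|e^k\|\le Y_k+\mathbb EY_k$, and $Y_k$ is independent of the past. The conditional expectation of $\exp(se_i^k)$ is therefore at most $\exp(Cs^2)$ for $|s|\le1$. Chernoff's bound gives (7). ∎

We record two consequences. From (6),
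$$x_i^{k+1}\le\max\{x_i^k+\eta u_i,\ D_k\},\qquad \eta K\Delta_i(K)\le x_i^K-x_i^0.\tag{8}$$
Taking $m=C\log K$ in (7), a union bound and the Borel–Cantelli lemma give, almost surely,
$$\max_{s\le t\le K}\Big(\Big\|\sum_{k=s}^{t-1}e^k\Big\|-\theta(t-s)\Big)=O(\log K).\tag{9}$$

**Lemma 2** (upper bound). Assume (1) and fix $q>0$. Put
$$\beta=\max_iF_i(q)/q_i,\qquad \Lambda_K=\max_{k\le K}\max_i[x_i^k]^+/q_i .$$
Almost surely, $\limsup_K\Lambda_K/K\le\eta[\beta]^+$. If $\beta<0$, then $\Lambda_K=O(\log K)$.

*Proof.* Fix $\theta>0$. Changing one weight by a factor $1+O(\delta)$ changes $F$ by $O(\delta)$. By (1), there is thus $\delta\in(0,1/3)$ such that
$$w_i/q_i\ge(1-3\delta)\max_jw_j/q_j\ \Longrightarrow\ F_i(w)/q_i\le\beta+\theta.\tag{10}$$
We need only consider $K$ with $\delta\Lambda_K\ge D_K/\min_jq_j$. Write $z_i^k=x_i^k/q_i$.

Suppose that $z_i^k\ge(1-\delta)\Lambda_K$ throughout an interval $[s,t]\subseteq[0,K]$. On this interval, $w_i^k/q_i\ge(1-2\delta)\Lambda_K$, and $w_j^k/q_j\le(1+\delta)\Lambda_K$ for all $j$. Hence (10) applies. Also $r_i^k=0$ for $s\le k<t$. By (6) and (9),
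$$z_i^t-z_i^s\le\eta(\beta+2\theta)(t-s)+O(\log K).\tag{11}$$

If $\beta<0$, take $\theta=-\beta/2$. Choose $i,t$ with $z_i^t=\Lambda_K$, and take $s$ as small as possible. Then $s\ge1$ and $z_i^s\le(1-\delta)\Lambda_K+D_K/q_i$. Now (11) gives $\delta\Lambda_K=O(\log K)$.

In general, $\chi=\limsup_K\Lambda_K/K$ is finite by (8). Suppose that $\chi>0$. Choose $i$ and record times $K\to\infty$ with $z_i^K=\Lambda_K$ and $\Lambda_K/K\to\chi$. For a small fixed $\epsilon>0$, (8) shows that $z_i^k\ge(1-\delta)\Lambda_K$ for $(1-\epsilon)K\le k\le K$. Dividing (11) by $K$ gives
$$\chi\le(1-\epsilon)\chi+\epsilon\eta(\beta+2\theta).$$
Letting $\theta\downarrow0$ along a sequence finishes the proof. ∎

**Lemma 3** (almost sure escape). Let $I=\{i:u_i>0\}$ be nonempty. Suppose that there are positive numbers $(q_i)_{i\in I}$, $c>0$, and $\delta\in(0,1)$ such that $F_i(w)\ge c$ whenever $w>0$, $i\in I$,
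$$w_i/q_i\le(1+2\delta)\min_{j\in I}w_j/q_j,\quad\text{and}\quad\kappa_j(w)\le\delta\ \text{ for all }j\notin I .$$
Then, almost surely, $\liminf_K\lambda_i^K/K>0$ and $\liminf_K\Delta_i(K)>0$ for all $i\in I$. The second conclusion also holds for the probing batches.

*Proof.* Let $\tau_m$ be the first time preceded by $m$ consecutive iterations with $Y_k\le\min_{i\in I}u_i/2$. By Assumption 1, $\mathbb E\tau_m$ grows at most exponentially. Hence $\tau_m\le\exp(Cm)$ for all large $m$, almost surely.

Together with (7) and the Borel–Cantelli lemma, this shows that
$$D_{\tau_m+t}+\Big\|\sum_{k=\tau_m}^{\tau_m+t-1}e^k\Big\|=o(m+t)\tag{12}$$
almost surely as $m\to\infty$, uniformly in $t\ge0$.

Choose $b>0$ with $2bq_i\le\eta\min\{c,u_i/4\}$ for all $i\in I$, and put $z_i(t)=x_i^{\tau_m+t}/q_i$. Each of the $m$ preceding iterations increases $x_i$ by at least $\eta u_i/2$, and $x_i^k\ge-D_k$. Thus $z_i(0)\ge2bm$ for large $m$. We claim that, for large $m$,
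$$z_i(t)\ge b(m+t)\qquad\text{for all }i\in I,\ t\ge0.$$

Suppose that the first failure occurs at $(i,t)$. Let $s$ be the least time such that $z_i(l)<(1+\delta)b(m+l)$ for all $l\in[s,t]$. Then $s\ge1$, and the bound on a single step gives
$$z_i(s)\ge(1+\delta)b(m+s)-o(m+t).$$
For $s\le l<t$, every $j\in I$ has $z_j(l)\ge b(m+l)$. Every $j\notin I$ has $x_j^k\le D_k$ at all times, by (8). By (12), the hypothesis therefore gives $F_i\ge c$ during $[s,t)$. Consequently,
$$z_i(t)\ge z_i(s)+2b(t-s)-o(m+t)\ge(1+\delta)b(m+t)-o(m+t),$$
a contradiction.

So $x_i^K$ and $\lambda_i^K$ grow linearly, and $r_i^k=0$ eventually. Summing (6) gives $\eta K\Delta_i(K)=x_i^K-O(1)$.

The activation probabilities of the two batches in (3) differ by $O(D_k/k)$. By the strong law for martingales, the difference of their average rates tends to zero. ∎

## Appendix B

### A. Proof of Proposition 1

Symmetry gives $U_i(S)=g(|S|)$. Enlarging $S$ enlarges the set of admissible powers. Hence $v$ is nondecreasing, and $g(k)\ge g(1)/k>0$.

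Let $R_i$ be the optimal rates on a set $S$ of size $k+1$. Silencing $j$ lowers no other rate, so the optimal sum rate on $S\setminus\{j\}$ is at least $\sum_{i\ne j}R_i$. This is strict if $j$ transmits: either another user transmits and gains, or the lower bound is zero. At least one user transmits. Summing over $j$ and taking expectations gives $(k+1)v(k)>kv(k+1)$. ∎

### B. Proof of Proposition 2

*Construction.* Index the auxiliary classes by $(T,i,s)$, where $T\subseteq[n]$, $i\in[n]$, and $s\in\{1,2\}$. The $2n$ classes with a given $T$ form *team* $T$. Choose $\epsilon_0>0$ smaller than every positive entry of $t$, and define $L_T$ by
$$2nL_T=L+\epsilon_0|T|-\sum_it_i(T).$$
Take $L$ so large that every $L_T\ge A$, and put $L^*=\max_TL_T$. The exponents are as follows.

- Users in $[n]$ have direct exponent $A$, and members of team $T$ have direct exponent $L_T$.
- A member of class $(T,i,s)$ reaches receiver $i$ with exponent $A-t_i(T)$.
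- Two distinct auxiliary users *conflict* if they belong to the same class or to different teams. Both cross exponents between them are $2L^*$.
- All remaining exponents are zero.

This construction respects the symmetries of $t$. The bound $A$ follows from the direct exponents.

*Identification of the optimum.* Let $S$ meet every class and put $T_0=S\cap[n]$. Give full power to $T_0$ and to one active member of each class of team $T_0$, and silence everyone else. The limiting normalized sum rate is $L+\epsilon_0|T_0|$.

Now take any subsequential limit (5) of maximizers. Call an auxiliary user $j$ *served* if $d_j>0$. A served user has $\pi_j>-L^*$, so every user conflicting with it has limiting rate zero. The served users therefore belong to a single team $T$, with at most one per class. If there are none, choose $T$ arbitrarily.

Write the total limiting rate of class $(T,i,s)$ as $L_T-\ell_{i,s}$, where $\ell_{i,s}\ge0$. If the class has a served member $j$, then $\pi_j\ge-\ell_{i,s}$, and (5) gives
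$$d_i\le t_i(T)+\ell_{i,s}.$$
If it has none, the same bound holds because $\ell_{i,s}=L_T\ge A$. Average this bound over $s=1,2$, and use $d_i=0$ for $i\in[n]\setminus T_0$. This yields
$$\sum_jd_j\le L+\epsilon_0|T|-\sum_{i\in T\setminus T_0}t_i(T)-\frac12\sum_{i,s}\ell_{i,s}.$$
The right side is less than $L+\epsilon_0|T_0|$ unless $T=T_0$ and every $\ell_{i,s}=0$. Optimality forces both conditions. Then $d_i\le t_i(T_0)$ for all $i\in[n]$, and attaining the total $L+\epsilon_0|T_0|$ forces equality for each $i$. Dominated convergence completes the proof. ∎

### C. Proof of Proposition 3

Let $X$ be a sum of independent Bernoulli variables whose means are proportional to $t$. Differentiating one mean at a time gives
$$\frac{d}{dt}\big(t\,\mathbb E\varphi(X)\big)=\mathbb E\big[(X+1)\varphi(X)-X\varphi(X-1)\big].\tag{13}$$

In an exchangeable network, $\bar U_i=\kappa_i\,\mathbb E\,g(1+X_i)$, where $X_i$ counts the other active users. While $w_j$ is not maximal, increasing it changes only $\kappa_j$. This strictly decreases $\bar U_i$, because $g$ strictly decreases.

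When $w_j$ is maximal, put $t=1/w_j$. Then $\bar U_i=w_it\,\mathbb E\,g(X+2)$, where $X$ counts the active users other than $i$ and $j$. By (13), its derivative in $t$ is
$$w_i\,\mathbb E\Big[\frac{X+1}{X+2}\,v(X+2)-\frac{X}{X+1}\,v(X+1)\Big]>0 .$$
This proves the substitution property. It also shows that $\mathcal I_i=w_i/\bar U_i$ increases in $w_j$.

As a function of $w_i$, $\mathcal I_i$ is constant until $w_i$ becomes maximal. After that, $1/\mathcal I_i=t\,\mathbb E\,g(X_i+1)$ with $t=1/w_i$. By (13), the derivative in $t$ is $\mathbb E[v(X_i+1)-v(X_i)]\ge0$, where $v(0)=0$. Homogeneity is immediate.

For two Rayleigh users, put $a=U_1(\{1\})$ and $b=U_1(\{1,2\})$. When both users are active, each transmits with positive probability, so $0<b<a$. We have $\bar U_1=bw_1/w_2$ if $w_1\le w_2$, and $\bar U_1=a-(a-b)w_2/w_1$ otherwise. Both expressions strictly decrease in $w_2$. The same argument applies to user 2. ∎

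### D. Proof of Theorem 1

*(a)* Under strict feasibility, apply Lemma 2 with $F(q)<0$, and then use (8).

Otherwise, let $F(w^*)\le0$ with $\|w^*\|=1$, and put $q_i=\max\{w_i^*,\epsilon\}$. If $w_i^*>0$, then $F_i(q)/q_i\le O(\epsilon)$. If $w_i^*=0$, then $u_i=0$ and $F_i(q)\le0$. Lemma 2 and (8) give $\limsup_K\Delta_i(K)\le O(\epsilon)$. Let $\epsilon\downarrow0$ along a sequence.

*(b)* Let $I$ be the support of $u$. Let $V_i(q)$ be the mean rate of user $i$ under $\kappa(q)$ when $i$ is forced to be active. This function is continuous and positive. On the simplex of weights supported on $I$, map $q$ to the normalization of $(u_i/V_i(q))_{i\in I}$.

Brouwer's theorem gives a fixed point $q$, positive on $I$. Since $\bar U_i=\kappa_iV_i$, it satisfies $\bar U(q)=c'u$ for a scalar $c'$. Infeasibility forces $c'<1$, so $F_i(q)>0$ on $I$.

If $i$ minimizes $w_j/q_j$ over $I$, then a multiple of $w$ dominates $q$ and agrees with it in coordinate $i$. Substitution and continuity give $F_i(w)\ge F_i(q)$. If $i$ is within a factor $1+2\delta$ of the minimum, this bound changes by $O(\delta)$. Lemma 3 therefore applies for small $\delta$.

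*(c)* The martingale $\sum_k\eta_ke^k$ is bounded in $L^2$ and converges almost surely. Fix $q$ with $F(q)<0$. As in (10), choose $\delta>0$ such that $F_i(w)\le0$ whenever $w_i/q_i\ge(1-\delta)\max_jw_j/q_j$.

Suppose that $w_i^k/q_i$ sets a large record $\Lambda$ over all users and earlier times. Since its last visit below $(1-\delta)\Lambda$, it has moved without projection, and after the first step its drift has been nonpositive. Hence
$$\delta\Lambda q_i\le u_i\sup_k\eta_k+\sup_{s\le t}\Big|\sum_{k=s}^t\eta_ke_i^k\Big|.$$
The iterates are therefore bounded. Let $\overline w$ and $\underline w$ be their coordinatewise upper and lower limits.

We claim that
$$\overline w_i>1\ \Longrightarrow\ F_i(\overline w)\ge0,\qquad\text{and}\qquad F(\underline w)\le0.\tag{14}$$
Suppose that $\overline w_i>1$ and $F_i(\overline w)<0$. The function $F_i$ is continuous, increases in $w_j$ for $j\ne i$, and decreases in $w_i$ by (1). So there is $\epsilon\in(0,\overline w_i-1)$ such that $F_i(w^k)\le-\epsilon$ whenever $k$ is large and $w_i^k\ge\overline w_i-\epsilon$.

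Every late excursion above this level ends, because $\sum_k\eta_k=\infty$. Its overshoot tends to zero, because the stepsizes and the tails of the noise series do. This contradicts the definition of $\overline w_i$. The argument for $\underline w$ is the same with the inequalities reversed, since projection only raises coordinates. This proves (14).

Now let $w'\ge\mathbf 1$ satisfy $F(w')\le0$, and suppose that $t=\max_j\overline w_j/w'_j>1$. At a maximizing index $i$, (14) gives $F_i(\overline w)\ge0\ge F_i(w')$. Strictness in (1) forces $\overline w=tw'$. Then $\overline w>\mathbf 1$, so $F(\overline w)\ge0$. However, (1) gives $F_j(\overline w)\le F_j(q)<0$ for some $j$, a contradiction.

Thus $\overline w\le w'$. Taking $w'=\underline w$ proves convergence, and taking an arbitrary feasible $w'$ proves minimality. ∎

### E. Proof of Theorem 3

*Target rates.* For $x=(x_0,\dots,x_M)$ with $x_0>0$, put
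$$f^\sharp(x)=f(x_1/x_0-1,\dots,x_M/x_0-1).$$
Let $Q=[1/2,1]^{M+1}$ and $x^*=(1/4,1,\dots,1)$, and fix $\mu>\max_Q\|f^\sharp\|$. Using a smooth cutoff, choose positive $C^1$ functions $\varphi_1,\dots,\varphi_M$ on $[0,1]^{M+1}$ with
$$x_a\varphi_a(x)=\mu-f_a^\sharp(x)\ \text{ on }Q,\qquad\varphi_a(x^*)>\mu.$$
Put $\varphi_0=1$.

*A table.* Take groups $G_0,\dots,G_M$ of $\nu$ users each, and let $n=(M+1)\nu$. Define the positive table
$$t_i(T)=\varphi_a\big(|T\cap G_0|/\nu,\dots,|T\cap G_M|/\nu\big),\qquad i\in T\cap G_a .$$
Suppose that the members of $G_b$ are active with probability $x_b$. The mean of $t_i$ is then $x_a\mathbb E\varphi_a(Z/\nu)$. Here $Z$ has independent coordinates, with $Z_a\sim1+\mathrm{Bin}(\nu-1,x_a)$ and $Z_b\sim\mathrm{Bin}(\nu,x_b)$ for $b\ne a$.

This mean tends to $x_a\varphi_a(x)$ in $C^1$ as $\nu\to\infty$. Indeed, $Z/\nu\to x$ in probability, uniformly in $x$. Each partial derivative of $\mathbb E\varphi_a(Z/\nu)$ is $\nu$ or $\nu-1$ times an expected increment of $\varphi_a$ over a step $1/\nu$. It therefore converges uniformly to the corresponding derivative of $\varphi_a$.

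*A network.* Apply Proposition 2 to this table. Suppose that every auxiliary user is active with probability at least $1/2$. Even conditionally on the state of one user, the probability that some class has no active member is at most $J2^{1-m}$.

Consider the error
$$\mathbb E_{S\sim\kappa}\big[U_i(S)/\log P-t_i(S\cap[n])\big].$$
Each of its partial derivatives is a difference of two conditional expectations. As $P\to\infty$, the error and each partial derivative are thus uniformly at most $2AJ2^{1-m}+o(1)$ in modulus. There are $n+Jm$ coordinates, and $(n+Jm)2^{-m}\to0$. Choosing $\nu$, then $m$, and then $P$ large makes $\bar U_i/\log P$ arbitrarily close in $C^1$ to $x_a\varphi_a(x)$, as a function of $x$ and the auxiliary activation probabilities.

*Demands.* Set $u_i=\mu\log P$ on $G_1\cup\dots\cup G_M$ and $u_i=0$ elsewhere. Users with zero demand have $F_i(w)<0$ for all $w>0$. The weights equal to $1$ on $G_0$ and $4$ elsewhere give $x=x^*$ and activate every auxiliary user. Hence the demands are strictly feasible.

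At $\lambda(y)$, the group activation probabilities are
$$x(y)=\frac{(1,1+y_1,\dots,1+y_M)}{1+\max_ay_a}\in Q,$$
and every auxiliary user is active with probability $x_0(y)\ge1/2$. By the symmetry statement in Proposition 2, $F_i$ is the same for all members of a group. Finally, $x(y)$ is Lipschitz and $f^\sharp(x(y))=f(y)$. The theorem follows with $c=\log P$. ∎
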